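# ON THE CHVÁTAL RANK OF THE UNCAPACITATED PLANT LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho(p,d)$ be the Chvátal rank of the standard linear relaxation of the uncapacitated plant location problem with $p$ plants and $d$ destinations. We prove that $\rho(p,d)=O\big(pd\sqrt{d\min(p,d)}\big)$ for all $p$ and $d$. This is the exact order when $p$ and $d$ are large, $p\le 2^{d/20}$, and $d\le p^k$ for a fixed $k$. In particular, $\rho(n,n)=\Theta(n^3)$. The largest rank with $p$ plants is $2^{\Theta(p)}$, whereas the largest rank with $d$ destinations is $d^{\Theta(d)}$. All lower bounds remain true when every facet with 0-1 coefficients is added to the relaxation.

## 1. INTRODUCTION

In [3] and [4], the uncapacitated plant location problem (PLP) was studied as a node-packing problem. For a set $P$ of $p$ plants and a set $D$ of $d$ destinations, its relaxation is

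$$L^{pd}=\Big\{(x,y)\ge 0\ \Big|\ \sum_{i\in P}x_{ij}\le 1\ \ (j\in D),\quad x_{ij}+y_i\le 1\ \ (i\in P,\ j\in D)\Big\},$$

where $y_i=1$ means that plant $i$ is closed. The convex hull of its integer points is $L_I^{pd}$. Cho, Padberg and Rao [4] characterized the facets of $L_I^{pd}$ with 0-1 coefficients. They also showed that a plant of such a facet can be replicated, and they listed all facets for three destinations. Other families of facets appear in [2], [7], [10] and [11].

The classical measure of the distance between a relaxation and a complete description is the Chvátal rank [5], the number of rounds of rounding cuts that lead from one to the other. We ask three questions about (PLP):

1) What is the Chvátal rank $\rho(p,d)$ of $L^{pd}$?

2) How many rounds are saved if all facets with 0-1 coefficients are given in advance?

3) How large can the rank be if only the number of plants, or only the number of destinations, is bounded?

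For polytopes in the $N$-dimensional unit cube, Eisenbrand and Schulz [9] bounded the rank by $O(N^2\log N)$. Del Pia [8] recently improved this to $O(N^2)$, which gives $\rho(p,d)=O(p^2d^2)$. Rothvoß and Sanità [15] constructed polytopes of rank $\Omega(N^2)$ for the purpose. The lower bounds of Chvátal, Cook and Hartmann [6] for standard combinatorial relaxations are at most linear in $N$, and we know of no published superlinear bound for (PLP).

Section 2 contains two general tools. In section 3, we prove that for all $p$ and $d$,

$$\rho(p,d)=\begin{cases}O(pd^2)&\text{if } p\ge d,\\ O\big((pd)^{3/2}\big)&\text{if } p\le d.\end{cases}$$

Theorem 4.2 in section 4 shows that both bounds are of the exact order if $p$ and $d$ are large, $p\le 2^{d/20}$, and $d\le p^k$ with $k$ fixed. In this range it also answers question 2. The order of the rank does not change if we add all facets with 0-1 coefficients, or even all facets with integer coefficients up to $2^{\kappa pd}$, where $\kappa>0$ depends only on $k$. In the wider range $p\le d=2^{o(p)}$, the rank is $(pd)^{3/2-o(1)}$.

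Question 3 is treated in section 5. The rank is constant in $d$ for $d\ge 2^p$, and constant in $p$ for $p\ge d!$. Moreover,

$$\max_d\rho(p,d)=2^{\Theta(p)},\qquad \max_p\rho(p,d)=d^{\Theta(d)}.$$

The superexponential growth has an arithmetic cause, which is first visible in the coefficient 2 of the three-destination facets of [4]. Each plant can force its own divisor into a facet, and $d^{\Omega(d)}$ plants can do so at the same time. We do not determine the constants in the two exponents.

## 2. Rounding theorems for the set-packing problem.

In this section, we fix the notation and prove one tool for upper bounds and one for lower bounds.

For a rational polytope $Q\subseteq R^N$, let

$$Q'=\{t\mid at\le\lfloor \max\nolimits_{s\in Q} as\rfloor\ \text{ for all } a\in Z^N\},$$

and let $Q^{(0)}=Q$ and $Q^{(r+1)}=(Q^{(r)})'$. The following facts are in [16, chapter 23]. Each $Q^{(r)}$ is a rational polytope. For every face $F$ of $Q$, we have $F^{(r)}=Q^{(r)}\cap F$. Some $Q^{(r)}$ equals the integer hull of $Q$, and the least such $r$ is the *rank* of $Q$.

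We write $L=L^{pd}$, $L_I=L_I^{pd}$ and $N=pd+p$. Points are denoted by $t=(x,y)$ and coefficient vectors by $a=(\pi,\mu)$. Let $h(a)=\max\{at\mid t\in L_I\}$. If $a\ge0$, then $h(a)$ is the maximum, over all sets $O\subseteq P$ of open plants, of

$$\operatorname{val}_O(a)=\sum_{i\notin O}\mu_i+\sum_{j\in D}\max_{i\in O}\pi_{ij},\tag{2.1}$$

where an empty maximum is 0.

A polytope in $R^N_+$ is *down-monotone* if, together with $t$, it contains every $s$ with $0\le s\le t$. Both $L$ and $L_I$ are down-monotone and full-dimensional. Hence every facet of $L_I$, other than a non-negativity constraint, has the form $ct\le h(c)$ with $c\ge0$.

**Definition.** A *$K$-relaxation* of (PLP) is a rational polytope $Q$ with $L_I\subseteq Q\subseteq L$ that can be described by inequalities $at\le a_0$ with $a\in Z^N$ and $\|a\|_\infty\le K$.

Thus $L$ is a 1-relaxation, and it remains one when all facets with 0-1 coefficients are added. Every $K$-relaxation has rank at most $\rho(p,d)$.

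**Remark 2.1.** Setting the variables of some plants and destinations to zero gives a face of $Q$ which is a $K$-relaxation of the smaller problem. Lower bounds on the rank therefore persist when $p$ or $d$ is increased. The formulation with equations $\sum_i x_{ij}=1$ is a face of $L^{pd}$, and its face $y_p=0$ is a copy of $L^{p-1,d}$. Its rank lies between $\rho(p-1,d)$ and $\rho(p,d)$, so our estimates apply to it as well.

The next lemma is a variant of an observation in [6] on integer affine maps.

**Lemma 2.1.** *Let $Q$ and $\tilde Q$ be rational polytopes, with $\tilde Q$ down-monotone. Let each coordinate of the map $\phi$ be a maximum of finitely many affine functions with integer coefficients and integer constant terms. If $\phi(Q)\subseteq\tilde Q$, then $\phi(Q^{(r)})\subseteq\tilde Q^{(r)}$ for all $r$.*

**Proof:** A vector $a$ and its positive part have the same maximum over $\tilde Q$. Hence $\tilde Q'$ is described by non-negativity and the cuts with $a\ge0$, and it is again down-monotone.

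Let $a\ge0$ be an integer vector with maximum $a_0$ over $\tilde Q$. Then $a\phi(t)$ is a maximum of integer affine functions. Each of them is at most $a_0$ on $Q$, and hence at most $\lfloor a_0\rfloor$ on $Q'$. Thus $\phi(Q')\subseteq\tilde Q'$, and induction completes the proof. Δ

For lower bounds, we follow a point which approaches $L_I$ along a line, as is done in [6] and [15]. For a given $t^0\in L_I$, the *slack* of $a$ is $\operatorname{sl}(a)=h(a)-at^0\ge0$.

**Theorem 2.1.** *Let $t^0\in L_I$, $w\in Z^N$, $0<\eta\le\gamma$ and $0<V<U$. Suppose that*

*1) some real vector $c$ satisfies $\operatorname{sl}(c)=0$ and $cw>0$;*

*2) $\operatorname{sl}(a)\ge\eta$ for all $a\in Z^N$ with $0<aw<U$;*

*3) $\operatorname{sl}(a)\ge\gamma$ for all $a\in Z^N$ with $V\le aw<U$.*

*If $K\|w\|_1\le V$, then every $K$-relaxation $Q$ has rank at least*

$$\ln\Big(\frac{\eta U}{(1+\gamma)V}\Big)\Big/\ln\Big(1+\frac1\gamma\Big).$$

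**Proof:** Let $\varepsilon_r=(\eta/V)(1+1/\gamma)^{-r}$. By 1), no point $t^0+\varepsilon_rw$ lies in $L_I$. By 2), every integer vector $a$ with $aw\le V$ satisfies

$$\varepsilon_r\,aw\le \operatorname{sl}(a)\quad\text{for all } r\ge 0.\tag{2.2}$$

This applies to the inequalities describing $Q$, so $t^0+\varepsilon_0w\in Q$.

Suppose that $t^0+\varepsilon_rw\in Q^{(r)}$ and $\varepsilon_rU\ge1+\gamma$. It suffices to show that $t^0+\varepsilon_{r+1}w\in Q^{(r+1)}$. For $a\in Z^N$, let

$$s=\lfloor\max\nolimits_{t\in Q^{(r)}}at\rfloor-at^0 .$$

Then $s\ge\operatorname{sl}(a)$ and $\varepsilon_r\,aw<s+1$. We must prove that $\varepsilon_{r+1}\,aw\le s$.

*Case 1.* $s\ge\gamma$. Then $\varepsilon_{r+1}\,aw<(s+1)\gamma/(1+\gamma)\le s$.

*Case 2.* $s<\gamma$. Then $aw<(1+\gamma)/\varepsilon_r\le U$. By 3), $aw<V$, and (2.2) applies. Δ

## 3. An upper bound on the rank of (PLP).

In this section, we derive an arbitrary facet through a sequence of integer approximations of increasing size. The scheme of lemma 3.2 is that of Eisenbrand and Schulz [9]. The idea of choosing each scale freely within a window is due to Del Pia [8], and lemma 3.3 is a maximum-norm version of his estimate. The improvement over the general bound comes from the way in which one approximation is deduced from the next.

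**Lemma 3.1.** *If $ct\le h(c)$ is a facet of $L_I$ with relatively prime integer coefficients $c\ge0$, then $\|c\|_\infty\le(2d+2)^{N/2}$.*

**Proof:** Call an open plant *idle* if it supplies no destination. An idle plant at a vertex of the facet has $\mu_i=0$, so closing any set of idle plants gives another vertex of the facet. Hence the facet is affinely spanned by vertices with at most one idle plant. For such a vertex, the vector $(x,1-y,1)$ has at most $2d+2$ ones. The bound follows from Cramer's rule and Hadamard's inequality. Δ

A *$y$-face* of $L$ is obtained by fixing some of the variables $y_i$ at 0 or 1. The other plants are *free*. For a $y$-face $F$, let $h_F(a)$ be the maximum of $at$ over the integer points of $F$. We say that $a$ is *settled on $F$ at time $r$* if $at\le h_F(a)$ is valid for $F^{(r)}$.

**Lemma 3.2.** *Let $\mathcal V_0,\dots,\mathcal V_S$ be sets of integer vectors, let $\mathcal V_{S+1}=\emptyset$, and let $g_0,\dots,g_S$ be non-negative integers with maximum $g$. Suppose that, for each $s\le S$, whenever all vectors of $\mathcal V_{s+1}$ are settled on a $y$-face $F$ at time $r$, we have*

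$$at\le h_F(a)+g_s\qquad\text{for all } a\in\mathcal V_s,\ t\in F^{(r)}.\tag{3.1}$$

*Then all vectors of $\mathcal V_0$ are settled on $L$ at time $2\sum_s g_s+2pg$.*

**Proof:** Let $T(k,s)=2\sum_{l\ge s}g_l+2kg$. We show that $\mathcal V_s$ is settled at time $T(k,s)$ on every $y$-face $F$ with $k$ free plants. If $k=0$, then $F$ is a product of integral simplices. If $s=S+1$, there is nothing to prove.

Otherwise, let $i$ be a free plant, $a\in\mathcal V_s$ and $r=T(k,s+1)\ge T(k-1,s)$. By induction, (3.1) holds, and $a$ is settled at time $r$ on the two faces $y_i=0$ and $y_i=1$ of $F$.

Suppose that $at\le h_F(a)+e$ is valid for $F^{(r')}$, where $r'\ge r$ and $e\ge1$ is an integer. On the face $G$ of $F^{(r')}$ where equality holds, we have $0<y_i<1$. Thus $G'=\emptyset$, and the inequality is strict on $F^{(r'+1)}$. One more round replaces $e$ by $e-1$. Hence $a$ is settled at time $r+2g_s=T(k,s)$. Δ

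Fix $c\in Z^N$, and let $\tau_0=1$ and $\delta_0=0$. For $s\ge1$, choose $\tau_s$ in the window $[\frac12 64^{-s},\,2\cdot64^{-s}]$ so as to minimize the distance $\delta_s$, in the maximum norm, from $\tau_sc$ to $Z^N$.

**Lemma 3.3.** $\sum_s\delta_s\le\sum_s\sqrt{\delta_s}\le4N$.

**Proof:** Let $0<\delta\le1$, and let $A$ be a finite set of indices $s$ with $\delta_s>\delta$. Consider the points $\sum_{s\in A'}64^{-s}c$ for $A'\subseteq A$. Two of them differ by $\pm\tau c$, where $\tau$ lies in the window of the least index at which the two subsets differ. Modulo $Z^N$, they are therefore more than $\delta$ apart. The unit cube can be divided into $\lceil1/\delta\rceil^N$ boxes of side at most $\delta$, so $|A|\le N\log_2(2/\delta)$. Consequently,

$$\sum_s\sqrt{\delta_s}=\int_0^1|\{s\mid\delta_s>u^2\}|\,du\le N\int_0^1\log_2(2/u^2)\,du\le4N.\qquad Δ$$

When $d$ is much larger than $p$, we round at random and use the fact that there are only $2^p$ sets $O$ in (2.1). Divide the coordinates of $a$ into $d+p$ *blocks*: the $d$ columns of $\pi$ and the $p$ single entries $\mu_i$. Let

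$$\|a\|=\sum_j\max_i|\pi_{ij}|+\sum_i|\mu_i| .$$

Note that $at\le\|a\|$ for $t\in L$.

**Lemma 3.4.** *Let $u\ge0$ be a real vector at $\|\cdot\|$-distance at most $B$ from $Z^N$, where $B\ge1$. Then there is a random integer vector $a\ge0$ such that $\mathbb E a=u$, $\|a-u\|\le6B$, and*

$$\mathbb E\,h_F(a)\le h_F(u)+3\sqrt{pB}\qquad\text{for every $y$-face } F.$$

**Proof:** Round each entry of $u$ to a nearest integer to obtain $v$. Let $\beta_b\le\frac12$ be the largest rounding error in block $b$, so that $\sum_b\beta_b\le B$. Partition the blocks into as few groups as possible subject to $\sum2\beta_b\le1$ in each group. No two groups can be merged, so their number $G$ is at most $4B+1\le5B$.

For each group, independently, choose $\theta$ uniformly modulo 1. Give each block $b$ of the group a translate $\theta_b\in[0,1)$ of $\theta$. The event that $\theta_b$ is at distance less than $\beta_b$ from an integer corresponds to an arc of length $2\beta_b$. We choose the translations so that these arcs are disjoint. Replace each entry $u_l$ of block $b$ by $\lfloor u_l+\theta_b\rfloor$.

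The resulting vector $a$ has mean $u$. With probability one, at most one block of each group differs from $v$, and its entries differ by at most 1. Hence $\|a-u\|\le G+B\le6B$.

Within a column, the rounding commutes with the maximum in (2.1). Therefore $Z_O=\operatorname{val}_O(a)-\operatorname{val}_O(u)$ has mean zero. It is a sum of $G$ independent terms, each confined to an interval of length 2. Hoeffding's lemma [12] gives $\mathbb E\,e^{\lambda Z_O}\le e^{\lambda^2G/2}$. By Jensen's inequality, for every $\lambda>0$,

$$\mathbb E\max_OZ_O\le \frac{p\ln2}{\lambda}+\frac{\lambda G}{2}.$$

The best $\lambda$ gives $\sqrt{2Gp\ln2}\le3\sqrt{pB}$. Finally, $h_F(a)\le h_F(u)+\max_OZ_O$. Δ

**Theorem 3.1.** *For all $p,d\ge1$, we have $\rho(p,d)=O\big(pd\sqrt{d\min(p,d)}\big)$.*

**Proof:** Let $c$ be as in lemma 3.1, and let $S\ge1$ be least with $2\cdot64^{-S}\|c\|_\infty\le1$. Then $S=O(N\log2d)$ and $\|\tau_Sc\|_\infty\le1$. The ratios $\lambda_s=\tau_s/\tau_{s+1}$ lie between 16 and 256. We apply lemma 3.2 with $c\in\mathcal V_0$.

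*Case 1.* $p\ge d$. Let $\mathcal V_s=\{v_s\}$, where $v_s$ is obtained by rounding each entry of $\tau_sc$ to a nearest integer.

Given $F$, let $\phi$ replace $y_i$ by $\max(y_i,\,1-\sum_jx_{ij})$ for every free plant $i$. Since $\phi(L)\subseteq L$, lemma 2.1 shows that $\phi$ maps $F^{(r)}$ into itself. It preserves integrality, and it does not decrease $at$ when $a\ge0$. On $\phi(F)$, the sum of the $x_{ij}$ is at most $d$, and so is the sum of $1-y_i$ over the free plants. Two points of $\phi(F)$ are therefore at $\ell_1$-distance at most $4d$.

Let $t$ maximize $v_s$ over $F^{(r)}$, and let $t^*$ maximize $v_{s+1}$ over the integer points of $F$. We may take both points in $\phi(F)$. If $v_{s+1}$ is settled, then $v_{s+1}(t-t^*)\le0$, and

$$v_st-h_F(v_s)\le(v_s-\lambda_sv_{s+1})(t-t^*)\le4d(\delta_s+256\,\delta_{s+1}).$$

For $s<S$, let $g_s$ be the last number rounded up. Since $v_S$ is a 0-1 vector, we may take $g_S=d$. By lemmas 3.2 and 3.3, $c$ is settled at time $O(dN+S+pd)=O(pd^2)$.

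*Case 2.* $p\le d$. Here $\|a\|\le2d\|a\|_\infty$. Let $B_0=1$ and $B_s=1+2d\delta_s+B_{s-1}/2$, so that $B_s\le2d+2$. Define

$$\mathcal V_s=\{a\in Z^N\mid a\ge0,\ \|a-\tau_sc\|\le7B_s\}.$$

Let $s<S$, $a\in\mathcal V_s$ and $u=a/\lambda_s$. Then $\|u-\tau_{s+1}c\|\le B_s/2$, so $u$ is within $B_{s+1}$ of $Z^N$. The random vector $a'$ given by lemma 3.4 lies in $\mathcal V_{s+1}$. If $\mathcal V_{s+1}$ is settled on $F$ at time $r$, then for $t\in F^{(r)}$,

$$at=\lambda_s\,\mathbb E\,a't\le\lambda_s\,\mathbb E\,h_F(a')\le h_F(a)+768\sqrt{pB_{s+1}}.$$

Thus we may take $g_s=\lceil768\sqrt{pB_{s+1}}\rceil$ for $s<S$. Every $a\in\mathcal V_S$ has $\|a\|\le16d+14$, and we take this number for $g_S$. All $g_s$ are $O(d)$.

Summing the inequalities $\sqrt{B_s}\le1+\sqrt{2d\delta_s}+\sqrt{B_{s-1}/2}$ and using lemma 3.3, we get

$$\sum_{s\le S}\sqrt{B_s}=O(S+N\sqrt d)=O(N\sqrt d).$$

Hence $c$ is settled at time $O(N\sqrt{pd})$. Δ

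## 4. A family of valid inequalities of (PLP) with large rank.

In this section, we match theorem 3.1. We first give a system of short linear relations with no good integer approximations over a long range of sizes. We then store $\Theta(pd)$ of these relations in the coefficients of a valid inequality. The slack of any vector will control the total amount by which it violates them.

**Construction 1.** Let $n\ge50$. A *chain* $v$ is a sequence of vectors

$$v_s=(\alpha_s,\alpha_s',\beta_s,\beta_s',\sigma_s,u_s,u_s',\omega_s,\omega_s',o_s),\qquad s=0,1,\dots,n.$$

At each *step* $s=1,\dots,n$ we consider seven relations:

$$\begin{array}{ll}
\text{R1: }\ \alpha_{s-1}+o_s=\alpha_s+\alpha_s' &\qquad \text{R2: }\ \alpha_s=\alpha_s'\\
\text{R3: }\ \beta_{s-1}+o_s=\beta_s+\beta_s' &\qquad \text{R4: }\ \beta_s=\beta_s'\\
\text{R5: }\ \sigma_{s-1}+o_s=\sigma_s+u_s &\qquad \text{R6: }\ \alpha_s+o_s=u_s+u_s'\\
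\text{R7: }\ \beta_{s-1}+\omega_s=\sigma_{s-1}+\omega_s'.
\end{array}$$

The entry $o_s$ only serves to give both sides the same number of terms. Let $\operatorname{err}(v)$ be the sum, over all $7n$ relations, of the absolute difference between the two sides.

For a number $\lambda=\sum_{s=1}^nb_s2^{-s}$ with $b_s\in\{0,1\}$, define a chain $v^*$ by

$$\alpha_s=\alpha_s'=2^{-s},\qquad\beta_s=\beta_s'=\lambda2^{-s},\qquad\sigma_s=\sum_{l>s}b_l2^{-l},\qquad o_s=0,$$

and, for $s\ge1$, by

$$u_s=b_s2^{-s},\quad u_s'=(1-b_s)2^{-s},\quad\omega_s=(\sigma_{s-1}-\beta_{s-1})^+,\quad\omega_s'=(\beta_{s-1}-\sigma_{s-1})^+ .$$

The remaining four entries of $v_0^*$ are zero. The chain $v^*$ satisfies all relations, and its entries lie in $[0,1]$. An integer chain is *admissible* if it is zero wherever $v^*$ is zero.

**Lemma 4.1.** *The number $\lambda$ can be chosen so that every admissible chain $v$ satisfies*

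*1) $\operatorname{err}(v)\ge1$ if $0<\alpha_0<2^{n-1}$;*

*2) $\operatorname{err}(v)\ge n/50$ if $2^{n/2}\le\alpha_0<2^{n-1}$.*

**Proof:** Let $e_s=\alpha_{s-1}-2\alpha_s$ and $e_s'=\beta_{s-1}-2\beta_s$. The errors in R1 and R2 bound $\sum|e_s|$, and those in R3 and R4 bound $\sum|e'_s|$. We have

$$\alpha_0=2^s\alpha_s+\sum_{l\le s}2^{l-1}e_l,\qquad\beta_0=2^s\beta_s+\sum_{l\le s}2^{l-1}e_l'.\tag{4.1}$$

If $\operatorname{err}(v)=0$, then $2^n$ divides $\alpha_0$. This proves 1) for every $\lambda$.

For 2), write

$$\beta_0-\lambda\alpha_0=(\beta_0-\sigma_0)+\Big(\sigma_0-\sum_su_s\Big)+\sum_s(u_s-b_s\alpha_s)+\sum_sb_s(\alpha_s-2^{-s}\alpha_0).$$

We bound the four terms in absolute value.

- The first is the error of R7 at step 1, since $\omega_1=\omega_1'=0$.
- The second is bounded by the errors of R5, since $\sigma_n=0$.
- The third is bounded by the errors of R6, since $u_s=0$ when $b_s=0$ and $u_s'=0$ when $b_s=1$.
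- The fourth is at most $\sum|e_s|$, by (4.1).

Therefore

$$|\beta_0-\lambda\alpha_0|\le\operatorname{err}(v).\tag{4.2}$$

Suppose that $v$ violates 2). Then $(e,e')\in Z^{2n}$ has $\ell_1$-norm less than $n/50$. For $0<z<1$, the number of such vectors is at most $z^{-n/50}\big(\frac{1+z}{1-z}\big)^{2n}$. With $z=1/200$, this is less than $2^{n/4}$.

By (4.1), the vector $(e,e')$ determines $\alpha_0$ and $\beta_0$ modulo $2^n$. By (4.2), both lie between $-n$ and $2^{n-1}+n$, so they are determined exactly. Hence $(\alpha_0,\beta_0)$ belongs to a list of at most $2^{n/4}$ pairs which does not depend on $\lambda$.

Each pair confines $\lambda$ to within $(n/50)2^{-n/2}$ of $\beta_0/\alpha_0$, which leaves at most $n2^{n/2}$ values. Since $n2^{3n/4}<2^n$, one of the $2^n$ values of $\lambda$ is excluded by no pair. Δ

Fix such a $\lambda$, and put $v_s^*=0$ for $s<0$.

**Construction 2.** Let $R,k,q_1,\dots,q_k$ be positive integers, and let

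$$m=q_1q_2\cdots q_k,\qquad q=q_1+\dots+q_k,\qquad n=2mR\ge 50.$$

Take $q$ objects, called *switches*, divided into $k$ classes of sizes $q_1,\dots,q_k$. A *transversal* consists of one switch from each class. There are $m$ transversals.

*Cells and tests.* For $r=-3,\dots,R$, *segment* $r$ consists of the vectors $v_s$ with $2m(r-1)<s\le2mr$. A *cell* is a pair consisting of a residue modulo $4m$ and one of the ten coordinates. Each entry of $v_s$ is placed in the cell given by $s$ and its coordinate. Thus two consecutive segments fill every cell exactly once.

A *test* is a triple $z=(r,l,\iota)$ with $r\in\{-2,-1,1,2,\dots,R\}$, $l\in\{1,\dots,7\}$ and $\iota\in\{0,1\}$. It consists of the $m$ relations R$l$ at the steps $s\equiv\iota\pmod2$ of segment $r$. These relations use pairwise disjoint cells, and $v^*$ satisfies them. As relations between cells, they depend only on the *type* $\varphi(z)=(r\bmod2,\,l,\,\iota)$. There are 28 types. For each type, fix a bijection between its $m$ relations and the $m$ transversals.

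*Plants.* There are $q+3$ groups of plants:

- one *storage plant* for each segment, the odd segments forming one group and the even segments another;
- a group with one *test plant* for each test;
- for each switch $e$, a group of 56 plants $(e,\varphi,\pm1)$, where $\varphi$ is a type.

For a test $z=(r,l,\iota)$ and $\xi\in\{\pm1\}^q$, let $O(z,\xi)$ consist of the test plant $z$, the storage plants $r-1$ and $r$, and the plants $(e,\varphi(z),\xi_e)$ for all switches $e$.

*Guard destinations.* Each guard destination is associated with a set of plants, its *guard set*. Every group is a guard set.

Next, label each storage plant by its segment and each switch plant by its type, and encode the labels in binary. A test $z$ prescribes a label in each storage or switch group $\Gamma$, namely the label that occurs in $O(z,\xi)$. For each such $\Gamma$, each bit position and each $\epsilon\in\{0,1\}$, take one more guard set. It consists of the plants of $\Gamma$ whose label has bit $\epsilon$ in that position, and the test plants whose prescribed label has the other bit.

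A set of plants that meets all guard sets has at least $q+3$ elements. Those with exactly $q+3$ elements are the sets $O(z,\xi)$, and each of these meets each guard set exactly once.

*Data destinations.* Each cell has $2^{k-1}$ destinations. Consider a type $\varphi$ and one of its relations, with transversal $T$. For each cell on the left side of the relation, assign to its destinations, bijectively, the vectors $\zeta\in\{\pm1\}^T$ whose entries have product $+1$. For each cell on the right side, use the vectors with product $-1$. The destination with vector $\zeta$ is *blocked* by the plants $(e,\varphi,-\zeta_e)$, $e\in T$.

A data destination is *exposed* in $(z,\xi)$ if no plant of $O(z,\xi)$ blocks it. The destination just described is exposed in a test of type $\varphi$ exactly when $\xi_T=\zeta$. Destinations of cells not used by the test are always exposed.

The numbers of plants and destinations used are, respectively, at most

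$$15R+32+56q\qquad\text{and}\qquad20\cdot2^km+11q+3+4\lceil\log_2(R+4)\rceil.\tag{4.3}$$

*Solutions.* The vertex $t(z,\xi)$ of $L_I$ opens exactly the plants of $O(z,\xi)$, and it supplies the destinations as follows.

- A guard destination is supplied by the open plant of its guard set.
- A blocked destination is supplied by the first open plant that blocks it, in a fixed order of the plants.
- The cell of an exposed destination holds one entry of $v^*$ from segment $r-1$ or $r$. If this entry is positive, the destination is supplied by the storage plant of that segment. Otherwise it is not supplied.

**Lemma 4.2.** *There is a vector $c\ge0$ such that $c\,t(z,\xi)=h(c)$ for all $z$ and $\xi$. The coefficient of $c$ for a storage plant and a destination in one of the cells of its segment is the corresponding entry of $v^*$.*

**Proof:** Define these coefficients as stated. Let $\pi_{ij}=1$ if $i$ blocks $j$, and let $\pi_{ij}=M_1$ if $j$ is a guard destination whose guard set contains $i$. All other $\pi_{ij}$ are zero. Since the entries of $v^*$ lie in $[0,1]$, the vertex $t(z,\xi)$ attains $\operatorname{val}_{O(z,\xi)}(c)$.

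Consider one relation of $z$, with transversal $T$. If $\prod_{e\in T}\xi_e=1$, exactly one destination is exposed in each cell on its left side, and none on its right side. If the product is $-1$, the sides are exchanged. The two sides have the same number of terms and the same sum under $v^*$. Hence the total contribution $\Phi(z)$ of the data destinations does not depend on $\xi$.

Let $\mu_z=M_2+\Phi(z)$ for test plants, and $\mu_i=M_2$ for all other plants. Then all sets $O(z,\xi)$ have the same value (2.1). Choose $M_2$ large and then $M_1$ much larger. Every maximizer of (2.1) then meets all guard sets and, subject to this, has as few plants as possible. It is therefore one of the sets $O(z,\xi)$. Δ

For a function $f$ on $\{\pm1\}^q$, let $\hat f(T)$ be the coefficient of $\prod_{e\in T}\xi_e$ in its multilinear expansion. Expectations below refer to the uniform distribution. We use Bonami's inequality [14, section 9.1]: a polynomial $g$ of degree at most $k$ satisfies $\mathbb Eg^4\le9^k(\mathbb Eg^2)^2$. The next lemma is proved like Littlewood's mixed-norm inequality.

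**Lemma 4.3.** *Suppose that each monomial of $f$ contains at most one switch from each class. Then*

$$\max f-\mathbb Ef\ \ge\ 3^{-k}\sqrt{q_1/m}\ \sum_T|\hat f(T)|,$$

*where $T$ runs over the transversals.*

**Proof:** Write $f=f_0+\sum_e\xi_ef_e$, where $e$ runs over the first class and $f_0,f_e$ do not depend on that class. Choose the other signs at random and those of the first class optimally. This gives $\max f-\mathbb Ef\ge\sum_e\mathbb E|f_e|$.

By Hölder's inequality, $(\mathbb Ef_e^2)^3\le(\mathbb E|f_e|)^2\,\mathbb Ef_e^4$. Hence $\mathbb E|f_e|\ge3^{-k}(\mathbb Ef_e^2)^{1/2}$. Exactly $m/q_1$ transversals contain $e$. Parseval's identity and the Cauchy-Schwarz inequality give $(\mathbb Ef_e^2)^{1/2}\ge\sqrt{q_1/m}\sum_{T\ni e}|\hat f(T)|$. Δ

**Theorem 4.1.** *There is an absolute constant $n_0$ with the following property. Let $n=2mR\ge\max(n_0,12k)$, and let $p$ and $d$ be at least the numbers in (4.3). Then every $2^{n/4}$-relaxation of (PLP) has rank at least*

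$$6^{-k}\,Rm\sqrt{q_1m}\,/\,2100 .$$

**Proof:** By remark 2.1, we may keep only the plants and destinations of construction 2.

*Step 1. The point and the direction.* For a test $z$ with $r\ge1$, let $\bar z$ be the test of the same type with $r\in\{-2,-1\}$. There are $14R$ tests with $r\ge1$. Let

$$t^0=\frac1{28R}\sum_{z:\,r\ge1}\big(\mathbb E_\xi\,t(z,\xi)+\mathbb E_\xi\,t(\bar z,\xi)\big).$$

With each integer vector $a=(\pi,\mu)$ we associate an admissible chain $v(a)$. Where $v^*$ is zero, so is $v(a)$. Any other entry of $v(a)$ is $\sum_j\pi_{ij}$, where $i$ is the storage plant of that entry and $j$ runs over the destinations of its cell.

The entry $\alpha_0$ of $v(a)$ equals $aw$ for a 0-1 vector $w$ with $2^{k-1}$ ones. The vector $c$ of lemma 4.2 satisfies $\operatorname{sl}(c)=0$ and $cw=2^{k-1}>0$.

*Step 2. The slack controls the error.* Fix $a\in Z^N$ and let $f_z(\xi)=a\,t(z,\xi)$. Each variable of $t(z,\xi)$ depends on at most one switch from each class, so lemma 4.3 applies to $f_z$. Moreover,

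$$f_z(\xi)=A(z)+B(\varphi(z),\xi)+C(z,\xi).$$

Here $B$ collects all terms of the switch plants, and $C$ collects the terms of the exposed destinations. The remaining terms $A$ do not depend on $\xi$. We have $C(\bar z,\xi)=0$, because $v^*$ vanishes on the segments $-3,-2,-1$.

The indicator function of $\xi_T=\zeta$ has coefficient $2^{-k}\prod_e\zeta_e$ at $T$, and coefficient zero at every other transversal. Hence $2^k\big(\hat f_z(T)-\hat f_{\bar z}(T)\big)$ is the left side minus the right side, evaluated at $v(a)$, of the relation of $z$ with transversal $T$. Each of the $7n$ relations belongs to exactly one test with $r\ge1$. Since $h(a)\ge\max f_z$ for all $z$, lemma 4.3 and the triangle inequality give

$$\operatorname{sl}(a)\ge\eta\,\operatorname{err}(v(a)),\qquad\text{where }\ \eta=\frac{6^{-k}\sqrt{q_1/m}}{28R}.$$

*Step 3. The rank.* By lemma 4.1, the hypotheses of theorem 2.1 hold with

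$$V=2^{n/2},\qquad U=2^{n-1},\qquad\gamma=\frac{\eta n}{50}=\frac{6^{-k}\sqrt{q_1m}}{700}.$$

Since $k\le n/12$, we have $2^{n/4}\|w\|_1\le V$ and

$$(1+\gamma)/\eta\le15n\,6^k\le15n\,2^{0.22n}.$$

For large $n$, it follows that $\eta U/((1+\gamma)V)\ge2^{n/4}$. As $\ln(1+1/\gamma)\le1/\gamma$, the rank is at least $\gamma n(\ln2)/4$, which exceeds the stated bound. Δ

**Theorem 4.2.**

*1) For every positive integer $k$ there is a $\kappa>0$ such that, for all sufficiently large $p$ and $d$ with $p\le2^{d/20}$ and $d\le p^k$, every $2^{\kappa pd}$-relaxation has rank*

$$\Theta\big(pd\sqrt{d\min(p,d)}\big).$$

*The implied constants depend only on $k$.*

*2) If $p\to\infty$ and $p\le d=2^{o(p)}$, then every 1-relaxation has rank $(pd)^{3/2-o(1)}$.*

*3) If $p$ is large and $d\ge2^p$, then every 1-relaxation has rank $2^{\Omega(p)}$.*

**Proof:** The upper bounds follow from theorem 3.1. For the lower bounds, let

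$$R=\Big\lfloor\frac p{30}\Big\rfloor,\qquad b=\Big\lfloor\frac p{200k}\Big\rfloor,\qquad M=\Big\lfloor\frac d{40\cdot2^k}\Big\rfloor,$$

where $k$ will be such that $b,M\ge1$. Choose successively $q_l=\min(b,\lfloor M/(q_1\cdots q_{l-1})\rfloor)$. Then

$$q_1=\min(b,M),\qquad\min(b^k,M/2)\le m\le M .$$

We have $q\le p/200$, and also $q\le m+k\le d/80+\log_2d$. In all three cases $p\le2^{d/20}$. The numbers in (4.3) are therefore at most $0.78p+32$ and $0.84d+O(\log d)$. For large $p$, we also have $n\ge2R\ge\max(n_0,12k)$. Thus theorem 4.1 applies.

1) Use the given $k$. Then $m=\Omega(d)$, $q_1=\Omega(\min(p,d))$ and $n=\Omega(pd)$.

2) Fix a small $\epsilon>0$ and let $k=\lceil\epsilon\log_2d\rceil$. Then $b\to\infty$, so eventually $b^k\ge d$. Hence $m\ge d^{1-2\epsilon}$ and $q_1\ge pd^{-2\epsilon}$ for large $p$. The rank is at least $(pd)^{3/2}d^{-O(\epsilon)}$, and $\epsilon$ is arbitrary.

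3) Let $k=\lfloor p/20000\rfloor$. Then $b\ge100$ and $m\ge100^k$, so the rank is $\Omega((100/6)^k)$. Δ

**Remark 4.1.** In particular, $\rho(n,n)=\Theta(n^3)$. By contrast, $n$ steps of sequential convexification on the variables $y_i$ produce $L_I^{nn}$, since fixing $y$ at 0-1 values leaves an integral polytope.

## 5. The rank for the case of a fixed number of plants or destinations.

The papers [3] and [4] treat three plants with any number of destinations, and three destinations with any number of plants. In this section, we replace three by an arbitrary number. We first show that the rank stabilizes. The distinctness of the supports, used in part 1) below, is from [3]. Part 2) rests on reversing the replication of plants in [4].

**Theorem 5.1.**

*1) $\rho(p,d)=\rho(p,2^p)$ for all $d\ge2^p$.*

*2) $\rho(p,d)=\rho(d!,d)$ for all $p\ge d!$.*

**Proof:** By remark 2.1, only the upper bounds need proof. Let $ct\le h(c)$ be a facet with $c=(\pi,\mu)\ge0$.

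1) Suppose that two columns of $\pi$ have the same non-empty support. On this support, add $\epsilon$ to one column and subtract it from the other. For small $\epsilon$ of either sign, no value (2.1) changes. The facet is then the average of two non-proportional valid inequalities, which is impossible. Hence fewer than $2^p$ columns are non-zero. Apply lemma 2.1 to the projection onto $2^p$ destinations that include them.

2) If $c$ involves only one plant, we project onto that plant. Suppose that it involves at least two. For each plant $i$, let $f_i(\xi)=\sum_j\pi_{ij}\xi_j-\mu_i$. Let $X_i\subseteq\{0,1\}^d$ be the set of rows $(x_{ij})_{j\in D}$ that occur at vertices of the facet with $y_i=0$.

The set $X_i$ affinely spans $R^d$. Otherwise, all vertices of the facet would satisfy a non-trivial equation $\sum_je_jx_{ij}=e_0(1-y_i)$, and $c$ would involve only plant $i$. Thus $\operatorname{conv}X_i$ has volume at least $1/d!$.

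Take a vertex of the facet with $y_i=0$ and row $\xi\in X_i$. Close $i$ and transfer its destinations to another plant $k$, opening $k$ if necessary. The left-hand side changes by at least $f_k(\xi)-f_i(\xi)$. Hence $f_i\ge f_k$ on $\operatorname{conv}X_i$. If $f_i\ne f_k$, the sets $\operatorname{conv}X_i$ and $\operatorname{conv}X_k$ therefore have disjoint interiors. It follows that there are at most $d!$ distinct functions $f_i$.

Merge each class $C$ of plants with equal functions into one plant. Let $\tilde c$ be the resulting coefficient vector, and define $\phi(t)=(\tilde x,\tilde y)$ by

$$\tilde x_{Cj}=\sum_{i\in C}x_{ij},\qquad\tilde y_C=\max\Big(0,\ 1-\sum_{i\in C}(1-y_i)\Big).$$

Then $\phi$ maps $L$ into the relaxation of the merged problem. Let $H=\sum_C(|C|-1)\tilde\mu_C$. We have $ct\le\tilde c\,\phi(t)+H$. Keeping all but one plant of each class closed shows that $h(\tilde c)+H\le h(c)$. By lemma 2.1, the facet is valid after $\rho(d!,d)$ rounds. Δ

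**Remark 5.1.** For the facets of [4, theorem 5.1], the regions on which the functions $f_i$ are largest come from the division of the 3-cube into five tetrahedra. The central one has determinant 2 and belongs to the plants which supply all three destinations. This accounts for the ratio 2 between the coefficients. We now obtain $d^{\Omega(d)}$ such divisors simultaneously.

**Construction 3.** Let $b$ be a prime and $n=b^2$. Consider variables $\theta$ and $f_s,g_s,u_s$ for $s=1,\dots,n$, and put $u_0=0$. Impose, for all $s$ and for $l=1,\dots,b$,

$$lf_s-g_s\le\tbinom l2,\tag{5.1}$$

$$lf_s-g_s+l\theta+bu_{s-1}-u_s\le\tbinom l2,\tag{5.2}$$

$$0\le u_n\le1.\tag{5.3}$$

As the digits $l_s$ range over $\{1,\dots,b\}$, the number $q=\sum_sl_sb^{n-s}$ ranges over $b^n$ consecutive positive integers. For each such $q$ and each $\epsilon\in\{0,1\}$, define a point $\xi^{q,\epsilon}$ by

$$\theta=\epsilon/q,\qquad f_s=l_s-1,\qquad g_s=\tbinom{l_s}2,\qquad u_s=bu_{s-1}+l_s\theta .$$

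At this point $u_n=\epsilon$. If $l_s-1\le\tau\le l_s$, the maximum of $l\tau-\binom l2$ over the integers $l$ is attained at $l_s$. Hence $\xi^{q,\epsilon}$ satisfies (5.1) and (5.2), with equality for $l=l_s$.

We now rewrite the system with 0-1 coefficients and only $O(b^2)$ variables. The device is that of orthogonal check sums in majority-logic decoding. See [1] for other 0-1 systems with superexponential solutions.

Identify the indices $s$ with the points of the affine plane of order $b$. For each of the $b^2$ non-vertical lines, introduce one variable equal to the sum of the $f_s$ on the line, and one equal to the sum of the $u_s$. For any $l$ of the $b$ non-vertical lines through $s$, the term $lf_s$ equals the sum of their line variables minus the sum of $f$ over their other points. These points are distinct, so the expression has coefficients $0,\pm1$. Treat $bu_{s-1}$ in the same way, and express $l\theta$ by means of $b$ copies of $\theta$. Write each defining equation as two inequalities. There are now at most $6b^2$ variables, and all coefficients lie between $-2$ and $2$.

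Finally, replace each variable by two copies and two negated copies. For each copy and each negated copy, add the constraint that their sum is at most zero. Add also the empty constraint $0\le0$. We obtain a system

$$\sum_{j\in S}\xi_j\le\beta_S\qquad(S\in\mathcal S)\tag{5.4}$$

with a set $J$ of at most $24b^2$ variables and with $O(b^3)$ rows. Each point $\xi^{q,\epsilon}$ extends to a solution of (5.4) at which all the auxiliary constraints are tight. Let $j^*\in J$ be a copy of $u_n$.

**Lemma 5.1.** *Let $\mathcal Q$ be a non-empty set of the numbers $q$. Let $\pi^{q,\epsilon}\in Z^J$ be given for $q\in\mathcal Q$ and $\epsilon\in\{0,1\}$. Suppose that, for each row $S$ of (5.4), the sum $\sum_{j\in S}\pi_j^{q,\epsilon}$ has the same value for all $(q,\epsilon)$ such that $S$ is tight at $\xi^{q,\epsilon}$. Then $\pi_{j^*}^{q,1}-\pi_{j^*}^{q,0}$ does not depend on $q$, and it is divisible by every element of $\mathcal Q$.*

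**Proof:** The difference of two of the given vectors satisfies the homogeneous equation of every row that is tight at both corresponding points. In particular, it satisfies all auxiliary equations, so we may read it in the original variables.

By (5.3), neither $\pi_{j^*}^{q,1}$ nor $\pi_{j^*}^{q,0}$ depends on $q$. For the difference $\pi^{q,1}-\pi^{q,0}$, the rows (5.1) and (5.2) with $l=l_s$ give $u_s=bu_{s-1}+l_s\theta$. Hence $u_n=q\theta$, where $\theta$ is an integer. Δ

**Theorem 5.2.** *There is a $\kappa>0$ such that, if $d$ is large and $d^2\le p\le d^{\kappa d}$, then every $2^{p/8}$-relaxation of (PLP) has rank $\Omega(p/\log p)$.*

**Proof:** Let $b$ be the largest prime not exceeding $\sqrt d/5$. By Bertrand's postulate, $b^{b^2}\ge d^{\kappa d}$ for a suitable $\kappa>0$. We can therefore choose a set $\mathcal Q$ of $X=\lfloor p/4\rfloor$ consecutive numbers $q$ in construction 3. Their least common multiple $U$ is divisible by each of $1,\dots,X$. Since $\operatorname{lcm}(1,\dots,X)\ge2^X$ for $X\ge7$ [13], we have $U\ge2^X$.

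*Step 1. The valid inequality.* Take one group of plants $i=(q,\epsilon)$ with $q\in\mathcal Q$ and $\epsilon\in\{0,1\}$. Take a second group with one plant for each row $S$ of (5.4). The destinations are the elements of $J$ and one guard destination for each group. This uses at most $p/2+O(d^{3/2})\le p$ plants and at most $24b^2+2\le d$ destinations. By remark 2.1, the others may be discarded.

Let $H$ exceed the absolute values of all coordinates of the points $\xi^i$. Define $c$ as follows.

- For $j\in J$, plant $i$ has coefficient $H+\xi^i_j$.
- For $j\in J$, plant $S$ has coefficient 0 if $j\in S$, and $2H$ otherwise.
- A guard destination has coefficient $M_1$ on its group, and 0 elsewhere.
- $\mu_i=M_2$ and $\mu_S=M_2+2H|J|-H|S|+\beta_S$.

As in lemma 4.2, for suitable large $M_1$ and $M_2$ every maximizer of (2.1) is a pair $\{i,S\}$. The value of such a pair is a constant plus $\sum_{j\in S}\xi_j^i-\beta_S$. It is attained at the vertex $t(i,S)$ where $i$ supplies the destinations in $S$, the other open plant supplies $J\setminus S$, and each supplies its own guard. Thus $c\,t(i,S)=h(c)$ exactly when $S$ is tight at $\xi^i$.

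*Step 2. The rank.* Let $t^0$ be the average of these tight vertices. There are at most $p^2$ of them. Hence the slack of an integer vector is either zero or at least $p^{-2}$.

Fix $q_0\in\mathcal Q$, and define $w$ by $aw=\pi_{(q_0,1),j^*}-\pi_{(q_0,0),j^*}$ for $a=(\pi,\mu)$. Then $\operatorname{sl}(c)=0$ and $cw=1$.

Let $a$ be an integer vector with $\operatorname{sl}(a)=0$. For suitable functions $A$ and $B$,

$$a\,t(i,S)=A(i)+B(S)+\sum_{j\in S}\pi_{ij},$$

and this equals $h(a)$ at every tight pair. The empty row is tight for every $i$. Therefore $\sum_{j\in S}\pi_{ij}=B(\emptyset)-B(S)$ at every tight pair. By lemma 5.1, $U$ divides $aw$.

It follows that $\operatorname{sl}(a)\ge p^{-2}$ for every integer vector $a$ with $0<aw<U$. Theorem 2.1 applies with $\eta=\gamma=p^{-2}$ and $V=2^{p/8+1}$. The rank is at least

$$\frac{\ln\big(2^{X-p/8-2}/p^2\big)}{\ln(1+p^2)}=\Omega(p/\log p).\qquad Δ$$

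**Corollary 5.1.** *As $p\to\infty$, $\ \max_d\rho(p,d)=2^{\Theta(p)}$. As $d\to\infty$, $\ \max_p\rho(p,d)=d^{\Theta(d)}$. Both statements remain true if all facets with 0-1 coefficients are added to $L^{pd}$.*

**Proof:** Theorems 3.1 and 5.1 give the upper bounds $O(p^{3/2}2^{3p/2})$ and $O(d^2\,d!)$. The lower bounds follow from 3) of theorem 4.2, and from theorem 5.2 with $p=\lfloor d^{\kappa d}\rfloor$. Δ
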